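# An Exact and Decidable Guard Condition for Equational Proofs of Weak Bisimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coinductive proof of weak bisimilarity can be circular even when each of its steps is valid. Existing theories prevent this with sufficient conditions, which restrict rewriting and transitivity below silent steps.

This paper determines exactly which circular arguments are sound. We consider finite proof schemes built from case analysis, symmetry, unrestricted transitivity, congruence for sequential composition, insertion and removal of silent steps, guarding by a common prefix, the standard bisimilarities, and the bisimulation game with the option to stop at a weakly bisimilar pair. Such a scheme is sound on all transition systems if and only if, in a certain weighted graph, every closed walk through a coinductive hypothesis has negative weight. We prove that this condition is decidable and PSPACE-hard. It can be checked in polynomial time when transitivity is not used to relate the prefixes of sequential compositions. Adding a rule that applies only to the empty stream makes soundness undecidable. Parallel composition, hiding and event handlers are not covered.

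## 1 Introduction

Sangiorgi and Milner [1992] showed that weak bisimulation up to weak bisimilarity is unsound. A rewriting step can create a silent action, and consuming that action then passes for progress. The response has been a growing collection of safe techniques, such as expansion, transitivity after visible actions [Pous 2007], and functions below a companion [Pous 2016].

Zakowski, He, Hur and Zdancewic [2020] combined several of these in an interface for interactive proofs, `euttG`. It sorts hypotheses into four sets, according to the guard that has released them or will release them. They also proved that closing `euttG` under the companion makes it inconsistent. Thus two sound reasoning principles can fail together, and each combination needs its own justification.

This raises a basic question. Given the pattern of rules in a circular proof, can one tell whether that pattern is sound? We answer it for the equational logic of silent steps and sequential composition.

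- **An exact guard condition.** We associate a weighted graph with each *proof scheme*, a finite system of recursive proof rules in the language of Section 3. The scheme is sound if and only if every closed walk through a coinductive variable is negative (Theorem 3.4). Every unsound scheme derives a goal that equates silent divergence with a process that can act visibly.
- **A decision procedure.** Soundness is decidable (Theorem 6.1). Computing the weights requires solving coverability for one-counter pushdown vector addition systems extended with an operation that splits the counter (Theorem 5.1). The check is polynomial for a fragment that contains the rules of `euttG` and transitivity under any guard.
- **Limits.** Soundness is PSPACE-hard in general. It becomes undecidable if a rule can test for the absence of a silent step (Theorem 6.3).

Section 2 gives the setting and an example, and Section 3 states the condition. Section 4 proves it exact, and Section 5 computes the weights. Section 6 derives the algorithmic results and an incremental form of the condition. Section 7 discusses related work. The proofs are classical and have not been mechanized.

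## 2 Background: Weak Bisimilarity and a Motivating Example

### 2.1 Notations

A *process structure* is a transition system whose labels are $\tau$ and visible actions $a$. It has a nonempty set $V$ of values, distinct processes $\mathsf{ret}\,v$ for $v\in V$, a prefix operation $\tau\cdot p$, and a sequential composition $p\triangleright k$, where $k$ maps values to processes. We require:

1. $\mathsf{ret}\,v$ has no transitions.
2. The only transition of $\tau\cdot p$ is a $\tau$-transition to $p$.
3. $\mathsf{ret}\,v\triangleright k=k\,v$. If $p$ is not a return, then neither is $p\triangleright k$, and its transitions are exactly $p\triangleright k\xrightarrow{\alpha}p'\triangleright k$ for $p\xrightarrow{\alpha}p'$.

The *streams* of Zakowski et al. are sequences of silent and visible events, either infinite or terminated by $\epsilon$. They form a process structure with the single return $\epsilon$ and with concatenation as sequential composition. We write $\bot$ for the stream $\tau\tau\tau\cdots$.

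Every labelled transition system embeds in a process structure: add a return and $\tau$-prefixes freely, and put $p\triangleright k=p$ on the original states. Values are included to accommodate the bind of interaction trees [Xia et al. 2020].

We write $\to^n$ for $n$ silent steps and $\Rightarrow$ for any number of them. Relational composition $R;R'$ is read from left to right.

### 2.2 Relations and Rules

Let $\mathsf{sim}(R,Q)$ contain the pairs $(p,q)$ such that:

- if $p=\mathsf{ret}\,v$, then $q\Rightarrow\mathsf{ret}\,v$;
- if $p\xrightarrow{\tau}p'$, then $q\Rightarrow q'$ for some $q'$ with $(p',q')\in R$;
- if $p\xrightarrow{a}p'$, then $q\Rightarrow\xrightarrow{a}\Rightarrow q'$ for some $q'$ with $(p',q')\in Q$.

*Weak bisimilarity* $\approx$ is the largest symmetric $R$ with $R\subseteq\mathsf{sim}(R,R)$. On streams it is equivalence up to tau. *Strong bisimilarity* $\sim$ matches transitions and returns exactly. *Expansion* $p\gtrsim q$ is the variant of weak bisimilarity in which $q$ answers each transition of $p$ with at most one transition, and each return with none. Its converse is $\lesssim$.

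We use three further subrelations of $\approx$:

$$T=\{(\tau\cdot p,\,p)\},\qquad G_\tau=\{(h,h)\mid h\text{ is not a return}\},\qquad G_\beta=\{(h,h)\mid h\not\Rightarrow\mathsf{ret}\,v\text{ for all }v\}.$$

Congruence and the bisimulation game are operations on relations:

$$R\triangleright Q=\{(p\triangleright k,\ q\triangleright l)\mid (p,q)\in R\text{ and }(k\,v,l\,v)\in Q\text{ for all }v\},$$

$$\mathsf{step}(R,R',Q)=\mathsf{sim}(R\cup{\approx},\,Q\cup{\approx})\ \cap\ \mathsf{sim}(R'^{-1}\cup{\approx},\,Q^{-1}\cup{\approx})^{-1}.$$

In $\mathsf{step}$, the relations $R$ and $R'$ serve silent challenges from the left and right respectively, and $Q$ serves visible challenges.

We abbreviate $G_\tau\triangleright R$ to $\tau[R]$ and $G_\beta\triangleright R$ to $\beta[R]$. These rules strip a common prefix. On streams they include the rules that strip a single $\tau$ or a single visible event.

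### 2.3 Example: Transitivity Below Silent Guards

Suppose that relations $X$ and $Y$ satisfy

$$Y\subseteq{\sim}\cup T\cup T^{-1}\cup\tau[Y]\cup\beta[X],\qquad X\subseteq Y\cup\tau^j[\,Y;X\,],$$

where $\tau^j$ denotes $j$ nested guards. Must they be contained in $\approx$?

The second inclusion composes two open goals below silent guards only, which `euttG` does not permit. The answer is yes exactly when $j\ge2$. If $Y;X$ is replaced by $X;X$, the answer is no for every $j$. An exact condition must therefore count guards, and must account for the silent steps that one premise can pass to another.

## 3 Proof Schemes and Their Guard Condition

### 3.1 Schemes

**Definition 3.1 (Scheme).** A *scheme* is a finite set of variables, each marked inductive or coinductive, and each defined by one equation of the form

$$X:=c,\quad X:=Y^{-1},\quad X:=Y\cup Z,\quad X:=Y;Z,\quad X:=Y\triangleright Z,\quad X:=\mathsf{step}(Y,Y',Z),$$

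where $c\in\{\sim,\gtrsim,\lesssim,\approx,T,T^{-1},G_\tau,G_\beta\}$.

A nested expression abbreviates a system with auxiliary inductive variables. We write $e^*$ for an inductive variable $W:={\sim}\cup(e;W)$.

**Definition 3.2 (Soundness).** A *derivation* is a possibly infinite tree of goals $X\vdash(p,q)$ satisfying two conditions.

- At each node, $(p,q)$ belongs to the right-hand side of the equation for $X$, when each variable $Y$ is read as the set of pairs at the children labelled $Y$.
- Every infinite branch contains infinitely many goals with a coinductive variable.

Let $R_X$ be the set of pairs derivable at $X$. The scheme is *sound* in a structure if $R_X\subseteq{\approx}$ for every $X$.

Soundness concerns every way of filling the pattern with processes. For example, the coinductive scheme $X:=\mathsf{step}(f(X),f(X),f(X))$ is sound exactly when $R\mapsto f(R)\cup{\approx}$ is a sound up-to technique.

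Two polynomial-time transformations put a scheme in *normal form* without affecting soundness.

**Mirroring.** For each $X$, add a variable $\bar X$ with the same marking. The right-hand sides $c$, $Y\cup Z$, $Y;Z$, $Y\triangleright Z$ and $\mathsf{step}(Y,Y',Z)$ have the mirrors

$$c^{-1},\qquad \bar Y\cup\bar Z,\qquad \bar Z;\bar Y,\qquad \bar Y\triangleright\bar Z,\qquad \mathsf{step}(\bar Y',\bar Y,\bar Z).$$

Replace $X:=Y^{-1}$ by $X:=\bar Y\cup\bar Y$ and $\bar X:=Y\cup Y$. Converse has now disappeared, and $R_{\bar X}=R_X^{-1}$.

**Trimming.** Call $X$ *live* if $X\vdash(\bot,\bot)$ is derivable on streams. Replacing every pair in any derivation by $(\bot,\bot)$ gives a derivation on streams. Hence a variable that is not live derives nothing, in any structure.

Liveness is decided by a finite Büchi game. The prover wins at constants and at $\mathsf{step}$, and chooses the operand of a union. The opponent chooses the operand of $;$ and $\triangleright$. The prover wins an infinite play if it visits coinductive variables infinitely often.

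Delete the variables that are not live. In a live union, replace a deleted operand by the other operand. In a $\mathsf{step}$, replace it by a variable defined as $\approx$.

From now on, schemes are in normal form.

### 3.2 Cost Profiles

A *profile* is a set $S\subseteq\mathbb N^2$ such that $(n,m)\in S$ implies $(n+1,m+1)\in S$ and $(n,m')\in S$ for all $m'\le m$. Profiles are therefore upward closed in $n$. Informally, $(n,m)\in S$ says that an observation made after $n$ silent steps on the left may take $m$ or more on the right. Put

$$\top=\mathbb N^2,\qquad\langle i,j\rangle=\{(n,m)\mid n\ge i,\ m\le n-i+j\}.$$

Profiles are closed under union, composition, and the sum $S+S'=\{u+u'\mid u\in S,\ u'\in S'\}$.

Each variable has a profile $S^\epsilon_X$ for returns and a profile $S^\beta_X$ for visible actions. They are the **least** solution of Figure 1, regardless of how variables are marked. Induction on the finite approximations gives $S^\epsilon_X\subseteq S^\beta_X$.

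| Equation for $X$ | $S^\epsilon_X$ | $S^\beta_X$ |
|---|---|---|
| $\sim$ or $\gtrsim$ | $\langle0,0\rangle$ | $\langle0,0\rangle$ |
| $\approx$, $\lesssim$ or $\mathsf{step}(Y,Y',Z)$ | $\top$ | $\top$ |
| $T$ | $\langle1,0\rangle$ | $\langle1,0\rangle$ |
| $T^{-1}$ | $\langle0,1\rangle$ | $\langle0,1\rangle$ |
| $G_\tau$ | $\langle1,1\rangle$ | $\langle0,0\rangle$ |
| $G_\beta$ | $\emptyset$ | $\langle0,0\rangle$ |
| $Y\cup Z$ | $S^\epsilon_Y\cup S^\epsilon_Z$ | $S^\beta_Y\cup S^\beta_Z$ |
| $Y;Z$ | $S^\epsilon_Y;S^\epsilon_Z$ | $S^\beta_Y;S^\beta_Z$ |
| $Y\triangleright Z$ | $S^\epsilon_Y+S^\epsilon_Z$ | $S^\beta_Y\cup(S^\epsilon_Y+S^\beta_Z)$ |

*Figure 1. Equations for cost profiles.*

### 3.3 The Guard Condition

Define

$$\Delta_Y=\sup\{m-n\mid(n,m)\in S^\beta_Y\},\qquad\mu_Y=\inf\{n\mid(n,0)\in S^\epsilon_Y\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The first number bounds the silent steps that $Y$ can create. The second counts the silent steps that $Y$ must consume when it relates two silently terminating prefixes.

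**Definition 3.3 (Guard graph).** The *guard graph* has the variables as vertices and the edges in Figure 2. Edges of weight $-\infty$ are omitted. A scheme is *guarded* if every nonempty closed walk through a coinductive variable has negative weight.

| Equation for $X$ | Edges from $X$ |
|---|---|
| constant | none |
| $Y\cup Z$ | to $Y$ and to $Z$, both of weight $0$ |
| $Y;Z$ | to $Y$ of weight $0$, to $Z$ of weight $\Delta_Y$ |
| $Y\triangleright Z$ | to $Y$ of weight $0$, to $Z$ of weight $-\mu_Y$ |
| $\mathsf{step}(Y,Y',Z)$ | to $Y$ of weight $-1$ |

*Figure 2. The guard graph. The operand $Y'$ is handled by the mirror variable.*

One small structure supplies all counterexamples. The structure $\mathbb T$ has a single return $\epsilon$, and its processes are $\tau^n\epsilon$, $\tau^no$ and $\bot=\tau\cdot\bot$. The process $o$ has two transitions, $o\xrightarrow{a}\bot$ and $o\xrightarrow{\tau}\bot$. Sequential composition is given by $\tau^n\epsilon\triangleright p=\tau^np$, and by $h\triangleright p=h$ for every other $h$.

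**Theorem 3.4 (Exactness).** *For a scheme in normal form, the following are equivalent:*

1. *it is guarded;*
2. *it is sound in every process structure;*
3. *it is sound in $\mathbb T$.*

*If $Y=Y'$ in every occurrence of $\mathsf{step}(Y,Y',Z)$, in particular if there are none, they are also equivalent to soundness on streams.*

We call a scheme *sound* when these three conditions hold.

## 4 Exactness of the Guard Condition

### 4.1 Guarded Schemes Are Sound

Fix a guarded scheme and a process structure. Given nodes $x,y$ of a derivation and $n,n'\in\mathbb N$, say that $(x,n)$ *calls* $(y,n')$ if $y$ is a child of $x$, and the guard graph has an edge from the variable of $x$ to that of $y$ whose weight $w$ satisfies $n'\le n+w$.

**Lemma 4.1 (Calls).** *There is no infinite sequence of calls.*

*Proof.* Such a sequence follows a branch, so it visits some coinductive variable infinitely often. Among these visits there is one with number $n$ and a later one with number $n'\ge n$. The closed walk between them has weight at least $n'-n\ge0$. ∎

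Let $E$ be the least relation that contains $\approx$ and every $R_X$, and is closed under $;$ and $\triangleright$. It is reflexive. It is symmetric because its generators are closed under converse. Consider three properties of a pair $(p,q)$:

- **(a)** If $p\to^n\mathsf{ret}\,v$, then $q\to^m\mathsf{ret}\,v$ for some $m$.
- **(b)** If $p\to^np'$, then $q\to^mq'$ for some $m,q'$ with $p'\,E\,q'$.
- **(c)** If $p\to^n\xrightarrow{a}p'$, then $q\to^m\xrightarrow{a}\Rightarrow q'$ for some $m,q'$ with $p'\,E\,q'$.

We call the path from $p$ a *challenge*, and the path from $q$ its *answer*.

**Lemma 4.2 (Closure).** *If every pair in every $R_X$ satisfies (a) and (b), so does every pair in $E$. The same holds for (a), (b) and (c) together.*

*Proof.* Use induction on the generation of $E$. Pairs in $\approx$ have all three properties.

For a composite $p\,E\,r\,E\,q$, obtain (a) and (b) by treating the answer of $r$ as a challenge to $q$. For (c), first obtain $r\Rightarrow\xrightarrow{a}r_1\Rightarrow r'$ with $p'\,E\,r'$. Then obtain $q\Rightarrow\xrightarrow{a}\Rightarrow q_1$ with $r_1\,E\,q_1$. Property (b), already proved for $E$, gives $q_1\Rightarrow q'$ with $r'\,E\,q'$.

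For a pair $(p_1\triangleright k,\ q_1\triangleright l)$, a challenge has one of two forms.

- *It stays in the prefix:* it is the image of a path from $p_1$ to some $p_1'$. Answer that path from $q_1$, reaching $q_1'$, and take the image of the answer. The endpoints $p_1'\triangleright k$ and $q_1'\triangleright l$ are related by $E$.
- *It crosses the prefix:* it consists of a silent path from $p_1$ to some $\mathsf{ret}\,w$, followed by a challenge from $k\,w$. By (a), $q_1\triangleright l\Rightarrow l\,w$. Continue with the answer from $l\,w$.

A challenge of type (a) always has the second form. ∎

**Lemma 4.3 (Matching).** *Every pair in $R_X$ satisfies (a), (b) and (c). The answers can be chosen so that, respectively,*

$$(n,m)\in S^\epsilon_X,\qquad m=0\ \text{ or }\ (n,m)\in S^\beta_X,\qquad(n,m)\in S^\beta_X.$$

*Proof.* We prove (a) for all derivations, then (b), then (c). Each proof is by well-founded induction on calls. During the proof of (c), Lemma 4.2 makes (b) available for all of $E$.

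A challenge of type (b) with $n=0$ is answered with $m=0$, so we exclude it below.

*Constants.* Take $m=n$ for $\sim$, $G_\tau$ and $G_\beta$, some $m\le n$ for $\gtrsim$, and $m=n+1$ for $T^{-1}$. For $T$, the challenge has $n\ge1$, and we take $m=n-1$. A challenge of type (a) has $n\ge1$ for $G_\tau$ and is impossible for $G_\beta$. For $\approx$ and $\lesssim$, no bound is required.

*Union.* Call the premise with the same $n$.

*Composition $Y;Z$.* Let $r$ be the middle process. Calling the first premise with $n$ gives an answer from $r$ with some count $k$. If the type is (b) and $k=0$, then $p'\,E\,r\,E\,q$, and $m=0$ suffices.

Otherwise $(n,k)$ lies in the appropriate profile of $Y$, hence in $S^\beta_Y$. So $k\le n+\Delta_Y$, and we may call the second premise with $k$. Combine the answers as in Lemma 4.2. Either $(n,m)$ lies in the composite profile, or the type is (b) and $m=0$.

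*Sequential composition $Y\triangleright Z$.* If a challenge of type (b) or (c) stays in the prefix, call the premise for $Y$ with $n$. Conclude as in Lemma 4.2, using $S^\beta_Y\subseteq S^\beta_X$.

Otherwise write $n=n_1+n_2$, where the prefix returns after $n_1$ steps. Property (a) for the prefix gives $(n_1,m_1)\in S^\epsilon_Y$. This is a call when we are proving (a), and is already established otherwise. Since $n_1\ge\mu_Y$, we may call the relevant premise for $Z$ with $n_2$, obtaining $m_2$.

The pair $(n,m_1+m_2)$ lies in the required sum of profiles, except possibly in type (b) with $m_2=0$. In that case, upward closure in $n$ gives $(n,m_1)\in S^\epsilon_Y\subseteq S^\beta_Y\subseteq S^\beta_X$.

*Game $\mathsf{step}(Y,Y',Z)$.* No bound is required. If $n=0$, the definition of $\mathsf{sim}$ supplies the answer. Otherwise it answers the first silent step, reaching a pair that is weakly bisimilar or is a premise for $Y$. In the first case use weak bisimilarity. In the second, call that premise with $n-1$. ∎

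Lemmas 4.2 and 4.3 give $E\subseteq\mathsf{sim}(E,E)$. As $E$ is symmetric, $R_X\subseteq E\subseteq{\approx}$. This proves that (1) implies (2) in Theorem 3.4. Clearly (2) implies (3), and also soundness on streams.

### 4.2 Unguarded Schemes Are Unsound

We work either in $\mathbb T$ or on streams, where we put $o=a\cdot\bot$. In both cases $o\triangleright p=o$, and every variable derives $(\bot,\bot)$. Write $o_\epsilon=\epsilon$ and $o_\beta=o$.

**Lemma 4.4 (Realization).** *Let $\kappa\in\{\epsilon,\beta\}$. If $(n,m)\in S^\kappa_X$, then $(\tau^no_\kappa,\tau^{m'}o_\kappa)\in R_X$ for some $m'\ge m$.*

*Proof.* Use induction on the finite approximations to Figure 1, all of which are profiles.

For a constant with profile $\langle i,j\rangle$, take $m'=n-i+j$. For $\approx$, $\lesssim$ and $\mathsf{step}$, take $m'=\max(n,m)$, noting that $\mathsf{step}$ contains $\approx$ without any premises. Unions are immediate.

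For a composition through $k$, the first induction hypothesis gives a middle process $\tau^{k'}o_\kappa$ with $k'\ge k$. The pair $(k',m)$ lies in the same approximation as $(k,m)$, so the second induction hypothesis applies.

For a sum, use $\tau^i\epsilon\triangleright\tau^jo_\kappa=\tau^{i+j}o_\kappa$. For the term $S^\beta_Y$ in the equation for $Y\triangleright Z$, use the continuations $(\bot,\bot)$. ∎

Suppose that a closed walk through a coinductive variable has nonnegative weight. For each of its edges of weight $\Delta_Y$, choose $(i,j)\in S^\beta_Y$ and replace the weight by $j-i$. Choose $j-i=\Delta_Y$ when $\Delta_Y$ is finite. Otherwise choose $j-i$ large enough to keep the total nonnegative.

Let $M\ge1$ bound the chosen numbers $i$ and the numbers $\mu_Y$ on the walk. Repeat the walk forever, obtaining variables $X_0,X_1,\ldots$ and finite weights $w_0,w_1,\ldots$. The partial sums of the weights are bounded below, so we can choose $n_0$ with $n_0+\sum_{s<t}w_s\ge M$ for all $t$.

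We construct a branch of goals

$$X_t\vdash(\tau^{n_t}o,\bot),\qquad n_{t+1}\ge n_t+w_t,$$

according to the edge taken.

- **An operand of a union.** Keep $n_t$.
- **The left operand of $Y;Z$ or $Y\triangleright Z$.** Keep $n_t$, and attach a derivation of $Z\vdash(\bot,\bot)$.
- **The right operand of $Y;Z$.** Since $n_t\ge M$, we have $(n_t,n_t+w_t)\in S^\beta_Y$. Lemma 4.4 supplies $n_{t+1}$ and a derivation of $Y\vdash(\tau^{n_t}o,\tau^{n_{t+1}}o)$.
- **The right operand of $Y\triangleright Z$.** Lemma 4.4 supplies a derivation of $Y\vdash(\tau^{\mu_Y}\epsilon,\tau^m\epsilon)$. Put $n_{t+1}=n_t-\mu_Y$, and use $\tau^m\bot=\bot$.
- **The operand $Y$ of $\mathsf{step}(Y,Y',Z)$.** Put $n_{t+1}=n_t-1$. This premise answers the only challenge from the left. In $\mathbb T$, the challenge $\bot\xrightarrow{\tau}\bot$ from the right is answered by $\tau^{n_t}o\Rightarrow\bot$. On streams, it is answered by the same premise, provided $Y=Y'$.

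The constructed branch visits a coinductive variable infinitely often. Every other branch enters one of the attached derivations. We have therefore derived $(\tau^{n_0}o,\bot)$, although only its left side can perform $a$. This completes the proof of Theorem 3.4. ∎

## 5 Computing Cost Profiles

A *cost system* is a finite system of equations whose right-hand sides are $\emptyset$, $\top$, $\langle i,j\rangle$, $S_Y\cup S_Z$, $S_Y;S_Z$ or $S_Y+S_Z$. Figure 1 is such a system once its subexpressions are named. We write $S_X$ for the least solution.

**Theorem 5.1 (Membership).** *Given a cost system, a variable $X$ and $n,m\in\mathbb N$, it is decidable whether $(n,m)\in S_X$.*

Without sums, this is coverability for one-dimensional grammar-controlled vector addition systems, decided by Leroux, Sutre and Totzke [2015]. Even then, profiles can grow as fast as any fixed level of the Ackermann hierarchy. We adopt their distinction between linear and faster growth, and their idea for pumping the latter. With sums, a variable of linear growth may have several recursive occurrences in one equation, so their reduction to thin grammars is unavailable. Section 5.2 gives a direct periodicity argument instead.

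### 5.1 Growth Rates

For any profiles,

$$S+S'\subseteq S;S'.\tag{1}$$

Indeed, from $(n,m)\in S$ and $(n',m')\in S'$ we get $(n+n',m+n')\in S$ and $(m+n',m+m')\in S'$.

A *parse tree* is a finite unfolding of the equations that takes one operand of each union, takes both operands of the other operations, and ends in nonempty constants. Its *weight* is the sum of $j-i$ over its leaves $\langle i,j\rangle$, where a leaf $\top$ contributes $+\infty$.

By (1), choosing one pair from each leaf and adding them gives an element of the root's profile. Conversely, every $(n,m)\in S_X$ arises from a parse tree of weight at least $m-n$. Thus $S_X$ is nonempty exactly when $X$ has a parse tree, and

$$\delta_X:=\sup\{m-n\mid(n,m)\in S_X\}$$

is the supremum of the weights of those trees.

Remove the empty variables, as for a context-free grammar. Say that $Y$ is *below* $X$ if it is reachable from $X$ through zero or more operands. By (1),

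$$Y\text{ below }X\quad\Longrightarrow\quad S_Y+\{u\}\subseteq S_X\ \text{ for some }u\in\mathbb N^2.\tag{2}$$

Let $f_X(n)=\sup\{m\mid(n,m)\in S_X\}$, so that $f_X(n+1)\ge f_X(n)+1$. Call $X$ *slow* if $f_X$ is bounded by an affine function, and *fast* otherwise. A slow variable has a *rate*

$$\rho_X=\liminf_{n\to\infty}f_X(n)/n\in[1,\infty).$$

By (2), every variable $Y$ below a slow $X$ is slow, with $\rho_Y\le\rho_X$. For a slow composition $X=Y;Z$, we eventually have $f_X=f_Z\circ f_Y$, so $\rho_X\ge\rho_Y\rho_Z$.

**Lemma 5.2 (Translation).** *If $X$ is slow and $\rho_X=1$, then $\delta_X$ is finite and $f_X(n)=n+\delta_X$ for all large $n$.*

*Proof.* No parse tree of $X$ has a leaf $\top$. Suppose that a variable $W$ repeats along a branch. Let $(i,j)$ be the sum of the generators of the leaves lying under its upper occurrence but not its lower one. Then $S_W+\{(i,j)\}\subseteq S_W$ by (1).

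If $j>i$, then either $i=0$ and $W$ is fast, or $\rho_W\ge j/i>1$. Both are impossible. So cutting out a repetition never lowers the weight, and $\delta_X$ is a maximum over finitely many trees. The nondecreasing function $f_X(n)-n$ eventually attains it. ∎

### 5.2 Slow Variables

Call $f$ *ultimately periodic* if $f(n+p)=f(n)+q$ for some integers $p,q\ge1$ and all large $n$. These functions are closed under composition.

**Lemma 5.3 (Periodicity).** *If $X$ is slow, then $f_X$ is ultimately periodic. In particular, $S_X$ is definable in Presburger arithmetic.*

*Proof.* Use induction on the strongly connected components of the operand graph. Let $C$ be the component of $X$, and let $D$ consist of $C$ and the operands of its members.

If $\rho_X=1$, apply Lemma 5.2. If $X$ is a composition with neither operand in $C$, apply the induction hypothesis.

Otherwise, all members of $C$ have the same rate, greater than $1$, and none is a constant. Each composition in $C$ has an operand in $C$. By the product inequality for rates, its other operand has rate $1$.

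We can therefore choose $K\ge1$ such that, for all $n\ge K$:

- $f_W(n)\ge0$ for every $W\in D$;
- each $W\in D\setminus C$ satisfies $f_W(n+p_W)=f_W(n)+q_W$, with $1\le p_W\le K$;
- each composition $W=Y;Z$ in $C$ satisfies either $f_W(n)=f_Z(n+\delta_Y)$ with $|\delta_Y|\le K$, or $f_W(n)=f_Y(n)+\delta_Z$.

**Step 1: descending paths.** To each $(W,n)$ with $W\in D$ and $n\ge2K$, we assign a successor $(W',n')$ with $W'\in D$ and $n'\ge n/2$, such that

$$f_W(n+d)-f_W(n)\ \ge\ f_{W'}(n'+d)-f_{W'}(n')\tag{3}$$

for every integer $d$ with $n+d\ge K$ and $n'+d\ge K$.

If $W\notin C$, take $(W,n-p_W)$. If $W\in C$, consider the first approximation to $S_W$ that contains $(n,f_W(n))$.

- For a union, take the operand that supplied this pair, with $n'=n$.
- For a sum, write the pair as $(n',m')+(n'',m'')$, with both summands from the previous approximation and $n'\ge n''$. Let $W'$ be the operand supplying $(n',m')$. Maximality gives $m'=f_{W'}(n')$. Holding the other summand fixed gives (3).
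- For a composition, take $(Z,n+\delta_Y)$ or $(Y,n)$, according to the alternative above. Then (3) is an equality.

In these three cases, $(n',f_{W'}(n'))$ enters $S_{W'}$ at an earlier approximation. To check this for composition, let $k$ be the middle value used. In the first alternative, $k\le n+\delta_Y$, and we use upward closure. In the second, $k\ge f_W(n)-\delta_Z=f_Y(n)$.

Taking successors thus lowers the approximation index inside $C$, and lowers the input outside $C$. A path that leaves $C$ does not return. So the path $(X_0,n_0),(X_1,n_1),\ldots$ from $(X,n)$ is finite, and ends with an input in $[K,2K)$.

Call a position a *record* if its input is smaller than all earlier inputs. If $n\ge2^{r+1}K$, there are at least $r+1$ records with inputs below $2^{r+1}K$. Indeed, for $0\le i\le r$, the first input below $2^{i+1}K$ is at least $2^iK$.

**Step 2: repeated records.** Suppose that records $u<v$ have the same variable $W$. Put

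$$p=n_u-n_v>0,\qquad q=f_W(n_u)-f_W(n_v)>0.$$

Chaining (3) from $u$ to $v$ gives $f_W(n_v+d+p)\ge f_W(n_v+d)+q$ for all $d\ge0$. Hence $f_W(n_u+tp)\ge f_W(n_u)+tq$ for all integers $t\ge-1$.

All inputs up to position $u$ are at least $n_u\ge K+p$. We may therefore chain (3) from $0$ to $u$ with $d=tp$, and obtain

$$f_X(n+tp)\ge f_X(n)+tq\quad\text{for all }t\ge-1,\qquad n-p\ge K.\tag{4}$$

**Step 3: a rational slope.** Put $N_1=2^{|D|+1}K$. For each $n\ge N_1$, the pigeonhole principle gives a pair $(p,q)$ satisfying (4), with $p\le N_1$. Letting $t$ grow in (4) bounds $q/p$ uniformly, since $X$ is slow. Only finitely many pairs therefore occur. Let $\lambda$ be their largest ratio $q/p$, and define

$$h_W(n)=f_W(n)-\lambda n\qquad(W\in D,\ n\ge K).$$

Taking $t=-1$ in (4) gives $h_X(n)\le h_X(n-p)$. By descent to $[K,N_1)$, the function $h_X$ is bounded above.

A pair of ratio $\lambda$ bounds $h_X$ below on an arithmetic progression. As $f_X$ is increasing, $h_X$ is bounded below everywhere. Let $L$ be the difference between its supremum and infimum.

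**Step 4: an exact period.** By (2), each $h_W$ with $W\in D$ is bounded above. At any record $u$, chain (3) from $0$ to $u$ with $d=K-n_u$. Subtracting $\lambda d$ gives

$$L\ \ge\ h_X(n+d)-h_X(n)\ \ge\ h_{X_u}(K)-h_{X_u}(n_u).$$

So the values $h_{X_u}(n_u)$ at records are also bounded below, independently of $n$. Since $\lambda$ is rational, the pairs $(X_u,h_{X_u}(n_u))$ at records range over a fixed finite set. Let $r$ be its size, and put $N_2=2^{r+1}K$.

For each $n\ge N_2$, two records with inputs below $N_2$ carry the same pair. Step 2 then gives (4) with $p\le N_2$ and $q=\lambda p$. With $P=N_2!$, it follows that $h_X(n+P)\ge h_X(n)$ for all $n\ge N_2$.

As $h_X$ takes finitely many values, it is eventually constant on each residue class modulo $P$. Thus $f_X(n+P)=f_X(n)+\lambda P$ for all large $n$. ∎

### 5.3 Fast Variables

For $B\in\mathbb N$, let $U_B=\{(n,m)\mid n\ge B\}$. Let $S^B$ be the least solution obtained by adding $U_B$, as a union, to the equation of every fast variable.

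Every $S^B_X$ is Presburger-definable. For slow $X$, it equals $S_X$. For fast $X$, it consists of $U_B$ and finitely many downward closed fibres.

**Lemma 5.4 (Approximation).** *For every $N$ there is a $B$ such that $S^B_X$ and $S_X$ contain the same pairs $(n,m)$ with $n\le N$, for every $X$.*

*Proof.* Choose $K$ with $(K,0)\in S_X$ for all $X$. We may assume $N\ge K$. Let $F(n)$ be the maximum of $n$ and all finite values $f_Y(i)$ with $i\le n$. If there are $r$ variables, choose $B>F^r(N)$, where $F^r$ is the $r$-fold iterate.

Membership in $S^B$ is witnessed by a finite tree of triples $(W,n,m)$. Each node is justified by its equation or by $U_B$. Call a node *false* if $(n,m)\notin S_W$, and *true* otherwise.

Suppose that some witness has a false root with input at most $N$, and take a smallest such witness. Its other nodes with input at most $N$ are true. Since $N\ge K$, every node $(W,n,m)$ other than the root satisfies $(n,0)\in S_W$.

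Follow false children from the root, preferring the left child of a composition. The path ends at a leaf justified by $U_B$. All its variables are fast, because witnesses for slow variables cannot use $U_B$.

If consecutive nodes on the path have variables $W,W'$ and inputs $n,n'$, then for all $j,m\ge0$,

$$(n'+j,\ m+K)\in S_{W'}\quad\Longrightarrow\quad(n+j,\ m)\in S_W.\tag{5}$$

This is immediate for a union. For a sum, add the pair consisting of the sibling's input and output $0$. For the left child of $Y;Z$, use $(m+K,m)\in S_Z$. For the right child, the left sibling is true, so $(n+j,n'+j)\in S_Y$.

Moreover, $n'\le F(n)$. Only the right child of a composition $Y;Z$ can have an input larger than $n$, and there $n'\le f_Y(n)$. This value is finite, since otherwise $f_W(n)=\infty$ and the parent would be true.

Now suppose that a node $(W,n,m)$ on the path is followed, $\ell$ steps later, by a node with variable $W$ and input $n+d$, where $d>0$. Repeating (5) gives, for every $t\ge0$,

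$$(n+td,\ m+t\ell K)\in S_W\quad\Longrightarrow\quad(n,m)\in S_W.$$

The conclusion is false, so $f_W(n+td)<m+t\ell K$ for all $t$. By monotonicity $W$ is slow, a contradiction.

The largest input seen along the path can therefore increase only at the first occurrence of a variable. Every input is at most $F^r(N)<B$, which contradicts the use of $U_B$ at the leaf. ∎

*Proof of Theorem 5.1.* Run two searches in parallel.

The first computes the finite approximations to the least solution, which are effectively Presburger-definable. It stops if $(n,m)$ appears at $X$.

The second enumerates tuples of Presburger formulas. It stops if a tuple is a prefixed point of the equations and its $X$ component omits $(n,m)$. Both tests are decidable, and such a tuple proves non-membership.

If $(n,m)\in S_X$, the first search stops. Otherwise Lemma 5.4, with $N=n$, provides a tuple $S^B$ at which the second stops. None of the constants in Lemmas 5.3 and 5.4 needs to be computed. ∎

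## 6 Checking Guardedness

### 6.1 The Decision Procedure

Call a scheme *prefix-simple* if, for every equation $X:=Y\triangleright Z$, no variable reachable from $Y$ through operands, including $Y$, is defined by $;$. This holds whenever the left operands of $\triangleright$ are constants. Transitivity is unrestricted elsewhere.

**Theorem 6.1 (Decidability).** *Soundness of the schemes of Definition 3.1 is decidable. For prefix-simple schemes it is decidable in polynomial time.*

*Proof.* Normalize the scheme, form its cost system, and remove the empty profiles. Let $r$ be the number of remaining cost variables.

The numbers $\Delta_Y$ are among the displacements $\delta_W$, which we compute in polynomial time. Let $\delta^j_W$ be the largest weight of a parse tree of height at most $j$, counting nodes. For $j\le r+1$, these values are obtained by iterating $\max$ and $+$ on integers of $O(r)$ bits and $\pm\infty$.

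If $\delta_W$ is finite, no repetition in its parse trees contributes positive weight, so $\delta_W=\delta^r_W$. Hence $\delta_W=\infty$ whenever $\delta^r_W=\infty$ or $\delta^{r+1}_W>\delta^r_W$. The displacement is then also infinite at every variable that has $W$ below it. The other variables form a subsystem on which the iteration has stabilized.

If $S^\epsilon_Y$ is nonempty, compute $\mu_Y$ by testing $(n,0)\in S^\epsilon_Y$ for $n=0,1,\ldots$, using Theorem 5.1.

In a prefix-simple scheme, the required numbers $\mu_Y$ depend only on unions and sums. These act as $\min$ and $+$ on nonnegative numbers. An optimal parse tree needs no repetition, so $r$ iterations suffice.

Finally, examine each strongly connected component of the guard graph that contains a coinductive variable. An internal edge of weight $+\infty$, or a positive cycle, violates guardedness. If there is neither, compute maximum-weight paths and test for a closed walk of weight zero through a coinductive variable. This takes polynomial time, and Theorem 3.4 applies. ∎

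### 6.2 Practical Use of the Condition

In these examples, the named variables are coinductive.

**The motivating example.** In Section 2.3, $\Delta_Y=1$. The cycle at $Y$ has weight $-1$, and the cycle at $X$ has weight $1-j$. Their mirrors have weights $-1$ and $-j$. No edge passes through the visible guard. The scheme is therefore sound exactly when $j\ge2$.

With $X;X$ in place of $Y;X$, we have $\Delta_X\ge1$ and $\Delta_X\ge2\Delta_X$. Then $\Delta_X=\infty$, and no number of silent guards suffices.

**Up-to techniques.** For every expression $e$, the scheme

$$X:=\mathsf{step}\big({\gtrsim};X;{\approx},\ \ {\approx};X;{\lesssim},\ \ e\big)$$

is sound, since the cycles at $X$ and $\bar X$ have weight $-1$. Replacing $\gtrsim$ by $\approx$ gives weight $+\infty$. These facts recover the familiar positive and negative results.

The condition also accepts the asymmetric technique

$$X:=\mathsf{step}\big({\gtrsim};X;(X^{-1}\cup{\approx})^*,\ \ {\approx};X;{\lesssim},\ \ e\big).$$

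There is a path of infinite weight from $X$ to $\bar X$, but none back. The corresponding extension of the second operand is also sound. Using both extensions closes the walk and is unsound.

### 6.3 Incremental Proofs

An interactive proof usually forms a finite tree in which some leaves appeal to earlier goals. Accordingly, a *tree scheme* is a scheme without converse whose variables are all coinductive and form a tree under the operand relation, apart from back edges. Each leaf is either a constant or a *hypothesis use* $X:=Y\cup Y$, where $Y$ is a proper ancestor.

The two *balances* of a hypothesis use are the weights of the tree path from $Y$ to $X$ and of its mirror. A path with a missing edge has weight $-\infty$.

**Corollary 6.2 (Incremental condition).** *A tree scheme is sound if and only if both balances of every hypothesis use are negative.*

*Proof.* All variables are live, and normalization gives two disjoint trees. A path of nonnegative weight, followed by its back edge, violates guardedness.

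Conversely, a closed walk enters each subtree as often as it leaves it. It therefore traverses a tree edge once for each traversal of a back edge spanning that edge. Its weight is a nonempty sum of balances. ∎

This explains the four parameters of `euttG`. Its rules act on both balances as follows.

| Rule of `euttG` | Contained in | Change in balance |
|---|---|---|
| directed transitivity | ${\gtrsim};Y;{\lesssim}$ | $0$ |
| concatenation | ${\approx}\triangleright Y$ | $0$ |
| silent step | $\tau[Y]$ | $-1$ |
| visible step | $\beta[Y]$ | $-\infty$ |
| undirected transitivity | ${\approx};Y;{\approx}$ | $+\infty$ |

The parameters $r_\beta\subseteq r_\tau\subseteq g_\tau\subseteq g_\beta$ hold the hypotheses whose current balance is, respectively, $-\infty$, negative, nonpositive, and arbitrary. Hypotheses may be used from the first two. Every finite `euttG` proof tree therefore satisfies Corollary 6.2. For the full language, the exact condition keeps the numerical balances in place of these four classes.

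### 6.4 Limits of Exact Checking

Our language closes a goal $(\epsilon,\epsilon)$ by reflexivity. One could instead add a rule that applies to this pair alone. That change destroys decidability.

**Theorem 6.3 (Lower bounds).**

1. *Soundness of schemes is PSPACE-hard.*
2. *With the additional constant $\mathsf{Ret}=\{(\epsilon,\epsilon)\}$, soundness on streams is undecidable.*

*Proof.* (1) Consider a context-free grammar over the integers, and $c,d\in\mathbb N$, all in binary. The coverability problem asks whether some generated word takes a counter from $c$ to at least $d$ while keeping it nonnegative. This is the grammar presentation of coverability for one-dimensional pushdown vector addition systems, which is PSPACE-hard [Englert et al. 2021].

We may assume that the language is nonempty. Translate the grammar into inductive variables, using $\cup$ for alternatives, $;$ for concatenation, $\sim$ for zero and the empty word, $T^{-1}$ for increment, and $T$ for decrement. Repeated squaring represents binary numbers.

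Let $A$ be the start variable, and put $Y:=A;T^d$. By monotonicity of counter runs, coverability holds exactly when $\mu_Y\le c$. Add one coinductive variable,

$$X:=(T^{-1})^{c+1};\ \tau[\,Y\triangleright X\,].$$

Its cycle has weight $c-\mu_Y$. The cycle at its mirror has weight $-1-\mu_{\bar Y}<0$. The scheme is thus unsound exactly when coverability holds, and PSPACE is closed under complement.

(2) Given a two-counter machine, construct a pushdown automaton that stores its control state and second counter. The automaton emits the increments, decrements and zero tests of the first counter. After the halting state, it emits any number of decrements.

Translate an equivalent grammar as above, using $\mathsf{Ret}$ for zero tests and $\tau^n\epsilon$ for counter value $n$. If $A$ is its start variable, then $Y:=\mathsf{Ret};A;\mathsf{Ret}$ denotes $\mathsf{Ret}$ if the machine halts, and $\emptyset$ otherwise. All these inductive variables denote subrelations of $\approx$.

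Add the coinductive equation $X:=Y;X$. If the machine halts, $X$ derives $(\epsilon,\bot)$. Otherwise it derives nothing. ∎

The guard condition remains sufficient for proofs that use $\mathsf{Ret}$, since $\mathsf{Ret}\subseteq{\sim}$.

## 7 Discussion and Related Work

**Parameterized coinduction and companions.** The closest work is that of Zakowski et al. [2020], which builds on Hur et al. [2013]. Their choice of operations, and their distinction between silent and visible guards, are our starting point. The companion [Pous 2016] and the diacritical companion [Biernacki et al. 2019] are greatest among techniques satisfying a compatibility condition, and apply to arbitrary complete lattices. We fix a language of techniques and characterize soundness itself. We know of no earlier decision procedure for the soundness of weak up-to techniques with unrestricted transitivity.

**Silent steps and transitivity.** The counterexample in Section 4.2 generalizes the one of Sangiorgi and Milner [1992]. Pous [2007] allows transitivity after visible actions, and obtains further techniques from termination hypotheses on the transition system. Such hypotheses are outside our language. Treating silent challenges before visible ones, as in Section 4.1, follows his approach. Danielsson [2018] documents the difficulty of expressing transitivity through size-preserving functions.

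**Counting steps.** Counting has long been used to justify circular transformations, for example in the tick algebra of Sands [1996]. Pettorossi, Proietti and Senni [2007] infer suitable weights from linear constraints. Cho et al. [2023] track progress separately on the two sides of a simulation. Our contribution is the identification of weights that make counting necessary as well as sufficient, together with their computability. Optimality relative to a fixed abstraction also appears in size-change termination [Lee et al. 2001] and data-oblivious productivity [Endrullis et al. 2008].

**Vector addition systems.** Theorem 5.1 extends the coverability theorem of Leroux, Sutre and Totzke [2015] with sums, without providing a complexity bound. Lemma 5.3 is related to the semilinearity of two-dimensional branching systems [Bizière et al. 2025], but does not use it. Searching for Presburger invariants is the method of Leroux [2011].

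**Open questions.** The exact complexity of soundness remains open. So does its decidability with hiding, synchronization or event handlers. These operations can turn visible actions into silent ones, so a visible guard would no longer remove an edge from the graph.
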